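# Linear Combinatorial Semi-Bandit with Locally Observed Causal Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with causally related rewards, an agent selects $s$ of $N$ base arms, and their rewards propagate through an unknown linear structural equation model. The standard formulation lets her observe the outcome at every node. We ask what she loses if she observes only the nodes she selects. For bounded total influence and $2\le s\le N/100$, we determine the minimax regret at every horizon $T$, up to logarithmic factors. For long horizons it is $(\sqrt{sN}+N/\sqrt s)\sqrt T$. Observing the unselected nodes therefore improves the long-run rate exactly when $s$ is below $\sqrt N$, and in that range a larger budget lowers the regret. At shorter horizons the rate passes through several phases. For $s=\sqrt N$, its exponent in $T$ is successively $1$, $1/3$, $2/3$, $0$ and $1/2$. Our policy attains these rates by sketching the influence of each arm without recovering the graph. We also determine the minimax regret under the original feedback, and when the selected arms' own inputs are hidden.

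## 1 Introduction

In a multi-armed bandit problem, an agent learns only about the options she tries. The combinatorial semi-bandit [Chen et al., 2013] keeps this principle. The agent selects up to $s$ of $N$ *base arms*, which form a *super arm*, and sees the reward of each selected arm. Over a long horizon $T$, her minimax regret is of order $\sqrt{sNT}$ up to logarithms [Kveton et al., 2015; Lattimore et al., 2018].

Nourani-Koliji et al. [2022] let the base arms influence one another. The selected arms' instantaneous rewards enter an error-free Structural Equation Model (SEM), and the payoff is the sum of the resulting overall rewards at all nodes. Their agent also sees more than a semi-bandit agent does: she observes the overall reward of every arm, selected or not. Playing an arm alone can thus reveal its effect on the entire network in one round.

We ask what this extra observation is worth. An advertiser, for example, may receive sales figures only from the markets where she runs a campaign, although the campaign spills over into others. To learn the effect of arm $j$ on arm $i$, she must then select both. Selecting $i$ uses a slot and injects a further reward, which disturbs her other readings.

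We characterize the minimax regret under this *local feedback*, jointly in $N$, $s$ and $T$. The answer reflects three obstacles beyond the usual estimation of means. Many arms may feed a single node. An arm may rarely yield a reward and influence one unknown node. An arm's influence may also be spread thinly over many nodes. We prove a lower bound for each obstacle and give one policy that matches all of them.

Earlier work on this model mainly concerns observation of all nodes. Nourani-Koliji et al. [2022] prove a gap-dependent bound for their policy SEM-UCB, and Nourani-Koliji et al. [2023] remove its dependence on the depth of the graph. Bauschmann and Maghsudi [2026] treat nonlinear and noisy SEMs and include partial endogenous feedback among their extensions. We know of no minimax result in which the observed nodes are the selected ones. Bandits with network interference reveal outcomes of untreated units as well [Agarwal et al., 2024; Gleich et al., 2026; Wang et al., 2026]. Lugosi et al. [2019] maximize influence from local observations, in random graph models where the observed degree of a node indicates its influence. Paying for informative actions is known to produce $T^{2/3}$ regret [Bartók et al., 2014; Alon et al., 2015]. Under local feedback that phase is temporary, because the readings are exact.

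Our policy builds on the Count-Min sketch [Cormode and Muthukrishnan, 2005] and on estimating a sum from terms known to random precisions [Andoni et al., 2011; Rhee and Glynn, 2015]. Our lower bounds use ideas from adaptive sensing [Arias-Castro et al., 2013; Price and Woodruff, 2013] and the product structure of communication protocols [Woodruff and Zhang, 2012; Braverman et al., 2016].

Section 2 defines the problem and Section 3 presents the policy. Section 4 states the regret bounds, Section 5 compares the feedback models, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Let $[N]$ be the set of base arms, and let $2\le s\le N/100$. The *instantaneous rewards* $\mathbf b_t[j]\in[0,1]$ are independent across arms and i.i.d. over time, with means $\beta_j$. Their distributions are otherwise arbitrary. At time $t$, the agent selects $S_t\subseteq[N]$ with $|S_t|\le s$ and indicator vector $\mathbf x_t$. The exogenous input $\mathbf z_t$ and the *overall rewards* $\mathbf y_t$ satisfy

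$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=\mathbf A\mathbf y_t+\mathbf z_t. \tag{1}$$

Here $\mathbf A$ is the unknown nonnegative adjacency matrix of a directed acyclic graph.

The matrix $\mathbf W=(\mathbf I-\mathbf A)^{-1}$ is nonnegative with unit diagonal. We call $w_j=\sum_iW_{ij}$ the *influence* of arm $j$, and assume $w_j\le\omega$ for a known constant $\omega\ge2$. This constant plays the role of $w_{\max}$ in [Nourani-Koliji et al., 2022]. An *instance* consists of such a matrix and such reward distributions.

The payoff is $\mathbf 1^\top\mathbf y_t$. With $\theta_j=w_j\beta_j$, the expected payoff of $S$ is $\mu(S)=\sum_{j\in S}\theta_j$. Let $S^*$ be an optimal super arm and $\Delta(S)=\mu(S^*)-\mu(S)$. The expected regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta(S_t). \tag{2}$$

We distinguish three kinds of feedback.

- **Global:** the agent observes $\mathbf z_t$ and $\mathbf y_t$, as in the original formulation.
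- **Local:** she observes $\mathbf z_t$, and $\mathbf y_t[i]$ for $i\in S_t$.
- **Output-only:** she observes only $\mathbf y_t[i]$ for $i\in S_t$. This is what a standard semi-bandit policy receives when it is run on the overall rewards.

The corresponding minimax regrets, over all instances and with $T$ known, are $\mathcal R_T^{\rm glob}\le\mathcal R_T^{\rm loc}\le\mathcal R_T^{\rm out}$. Constants $c,C>0$ depend only on $\omega$ and may change between occurrences. We put $L=\lceil\ln(NT)\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide such constants and fixed powers of $L$.

**Remark 1.** Under local feedback the payoff is not observed. If $s=1$, the feedback does not depend on $\mathbf A$ at all, so the minimax regret is linear in $T$.

## 3 Decision-Making Strategy

Our policy, Sketch-UCB, uses local feedback and aims at the regret

$$X=sN+\sqrt{sNT}+N\sqrt{\frac Ts}+\Big(\frac{N^4T}{s}\Big)^{1/3}+\min\big\{(Ns^2T^2)^{1/3},\,N^2\big\}. \tag{3}$$

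It first finds the arms whose influence matters, then estimates their influences, and finally runs an Upper Confidence Bound (UCB) policy. We assume $T\ge N$ in this section, since for shorter horizons every policy satisfies Theorem 1.

### 3.1 Screening

Let $\rho_0=\sqrt{N/(sT)}$. The agent plays every arm $\lceil CL/\rho_0\rceil$ times, in $\lceil N/s\rceil$ groups. Let $\tilde\beta_j$ be the larger of $\rho_0$ and the empirical mean of $\mathbf b_t[j]$. Let $\rho$ be the $s$-th largest $\tilde\beta_j$, and define

$$H=\{j:\tilde\beta_j>4\omega\rho\},\qquad J=\Big\{j:\frac{\rho}{4\omega}\le\tilde\beta_j\le4\omega\rho\Big\},\qquad k=s-|H|\ge1 .$$

With high probability, the arms in $H$ are optimal whatever the graph is. The arms in $J$ compete for the remaining $k$ slots.

### 3.2 Online Graph Learning

The agent explores with a batch size $h$, in one of two modes.

- In the *quiet* mode, which requires $k\ge2$, she uses only the $k$ free slots. We set $h=\lfloor k/2\rfloor$ and $\gamma=1$.
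- In the *loud* mode, she may displace arms of $H$. We set $h=\lfloor s/2\rfloor$ and $\gamma=1/\rho$.

**Probing.** The routine $\mathrm{Probe}(B,G,q)$ measures the effects of a nonempty set $G\subseteq J\setminus B$ on a batch $B$, where $|B|\le h$ and $q\le h$. Remove $d=(|B|+q-k)^+$ arms from $H$, and let $P$ be the union of the remaining ones with $B$. Then $|P|+q\le s$ and $P\cap G=\emptyset$.

1. *Calibration.* Play $P$ for $C(s+L)$ rounds, and let $\mathcal U$ be the span of the observed vectors $\mathbf z_t[P]$. By linearity, the agent now knows $\mathbf W[B,P]\mathbf u$ for every $\mathbf u\in\mathcal U$.
2. *Sweeps.* Repeat the following $n=\lceil CL/\rho\rceil$ times. Cut a uniformly random permutation of $[N]$ into $\lceil N/q\rceil$ buckets of size at most $q$. For each bucket $K$, play $P\cup(K\cap G)$.

A round of a sweep is *clean* if $\mathbf z_t[P]\in\mathcal U$. In a clean round, the agent subtracts the effect of $P$ and obtains $f_{t,i}=\sum_{j\in G}W_{ij}\mathbf z_t[j]$ for every $i\in B$. With $t$ ranging over the clean rounds, the routine returns

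$$\hat r_i=\frac{\sum_tf_{t,i}}{\min_{j\in G}\sum_t\mathbf z_t[j]},\qquad U_{ij}=\min_{t:\,\mathbf z_t[j]>0}\frac{f_{t,i}}{\mathbf z_t[j]}\qquad(i\in B,\ j\in G). \tag{4}$$

**Sketching.** The routine $\mathrm{Sketch}(V,\lambda)$ estimates the rows of $\mathbf W$ indexed by $V$ to precision $\lambda\ge0$. Label the arms by distinct binary strings of length $\lceil\log_2N\rceil$. A *digit set* consists of all arms with a given digit in a given position. Let $\kappa=512\omega^2$. For each digit set $D$ such that $G=J\setminus D$ is nonempty, the routine makes two passes.

1. Cut $V\cap D$ into batches of size $h$, the last possibly smaller. Run $\mathrm{Probe}(B,G,h)$ on each batch to obtain $\hat r_i$.
2. Let $q_i$ be the largest number in $\{1,2,4,\dots\}$ with $q_i\le h$ and $\kappa(q_i-1)\hat r_i\le\lambda N$. For each $q$, cut $\{i\in V\cap D:q_i=q\}$ into batches in the same way. Run $\mathrm{Probe}(B,G,q)$ on each batch to obtain $U_{ij}$.

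Every pair $(i,j)\in V\times J$ with $i\ne j$ is treated for some $D$. Using the first such $D$, the routine returns $\hat W_{ij}=(U_{ij}-\lambda)^+$.

**Estimating the influences.** Fix $\tau\in[0,1]$ and let $V_0=[N]$. For $\ell=0,1,\dots$, compute $\hat W^\ell=\mathrm{Sketch}(V_\ell,\tau2^{-\ell})$. Then form $V_{\ell+1}$ by keeping each element of $V_\ell$ independently with probability $1/2$. Stop when the set is empty. With $\hat W^{-1}=0$, define

$$\hat w_j=1+\sum_{\ell\ge0}2^\ell\sum_{i\in V_\ell\setminus\{j\}}\big(\hat W^\ell_{ij}-\hat W^{\ell-1}_{ij}\big),\qquad j\in J. \tag{5}$$

Each level reads half as many rows, twice as precisely. The agent chooses $\tau\in[0,1]$ to minimize

$$F(\tau)=\gamma\min\{N^2,N/\tau\}+k\rho T\sqrt\tau, \tag{6}$$

where division by zero gives $\infty$.

### 3.3 Sketch-UCB Algorithm

**Algorithm 1: Sketch-UCB** (stopped after $T$ rounds)

1. Run the screening to obtain $\rho,H,J,k$.
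2. If $k\rho T\le8\omega X$, play $H$ in all remaining rounds.
3. Otherwise, choose the quiet mode if $k\ge2$ and $N^2/k\le X$, and the loud mode if not.
4. Choose $\tau$ by (6), compute $\hat w_j$ by (5), and clip it to $[1,\omega]$.
5. In all remaining rounds, play $H$ together with the $k$-subset of $J$ chosen by CombUCB1 [Kveton et al., 2015], run on the rewards $\hat w_j\mathbf b_t[j]/\omega$.

If an output in (4) is undefined, the policy plays arbitrarily from then on.

**Remark 2.** The policy does not need the causal order. It uses polynomially many operations in exact real arithmetic.

## 4 Theoretical Analysis

Our first two theorems show that $\mathcal R_T^{\rm loc}=\tilde\Theta(\min\{sT,X\})$.

**Theorem 1.** *Under local feedback, Sketch-UCB has regret $\tilde O(\min\{sT,X\})$ on every instance.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $T\ge1$,*

$$\mathcal R_T^{\rm loc}\ge\frac{c\,\min\{sT,X\}}{\ln^2N}.$$

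*This holds even if the causal order is known and every directed path has length at most one.*

*Proof.* See Appendix B. ∎

The next theorem settles the two neighboring feedback models.

**Theorem 3.** *For every $T\ge1$,*

$$\mathcal R_T^{\rm glob}=\tilde\Theta\big(\min\{sT,\ sN+\sqrt{sNT}\}\big),\qquad \mathcal R_T^{\rm out}=\tilde\Theta\big(\min\{sT,\ Ns^{1/3}T^{2/3}\}\big).$$

*Proof.* See Appendix C. ∎

## 5 Comparison of the Feedback Models

**Long horizons.** If $T\ge N^3/s$, then $\sqrt{sNT}\ge N^2$. Moreover, the fourth term of (3) is a weighted geometric mean of $N^2$ and the third term. Hence

$$\mathcal R_T^{\rm loc}=\tilde\Theta\Big(\big(\sqrt{sN}+N/\sqrt s\big)\sqrt T\Big),\qquad \frac{\mathcal R_T^{\rm loc}}{\mathcal R_T^{\rm glob}}=\tilde\Theta\Big(1+\frac{\sqrt N}{s}\Big).$$

The local rate is smallest at $s\approx\sqrt N$. Its lower bound uses only graphs with fewer than $N$ edges, so the same rate holds for sparse graphs.

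**Intermediate horizons.** Even at $s=\sqrt N$, local feedback has a polynomial cost over a range of horizons. The rates are as follows.

| Horizon | Global | Local | Output-only |
|---|---|---|---|
| $T\le N$ | $N^{1/2}T$ | $N^{1/2}T$ | $N^{1/2}T$ |
| $N\le T\le N^{3/2}$ | $N^{3/2}$ | $N^{7/6}T^{1/3}$ | $N^{1/2}T$ |
| $N^{3/2}\le T\le N^2$ | $N^{3/4}T^{1/2}$ | $N^{2/3}T^{2/3}$ | $N^{1/2}T$ |
| $N^2\le T\le N^{5/2}$ | $N^{3/4}T^{1/2}$ | $N^2$ | $N^{7/6}T^{2/3}$ |
| $T\ge N^{5/2}$ | $N^{3/4}T^{1/2}$ | $N^{3/4}T^{1/2}$ | $N^{7/6}T^{2/3}$ |

**The original formulation.** SEM-UCB begins with $N$ initialization rounds, which may cost order $sN$. Theorem 3 shows that this cost is unavoidable in the worst case, up to logarithms. It also shows that the selected arms' outputs alone do not permit $\sqrt T$ regret. By Theorem 1, adding their exogenous inputs does.

## 6 Conclusion

We determined the minimax regret of the combinatorial semi-bandit with causally related rewards under three kinds of feedback. Over long horizons, observing the unselected arms is worth a factor of $1+\sqrt N/s$, up to logarithms. We did not optimize the logarithms or the dependence on $\omega$. The last term of (3) comes from dense graphs, and its sharp form under a bound on the number of edges remains open. Local feedback in a noisy SEM is another open direction.

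## A Proof of Theorem 1

### A.1 Notations

Write $r_i(G)=\sum_{j\in G}W_{ij}$ and $r_i=r_i([N])$. Then $\sum_ir_i=\sum_jw_j\le\omega N$.

"With high probability" (w.h.p.) means with failure probability at most $(NT)^{-a}$, where $a$ can be made any fixed number by enlarging the constants. We use polynomially many such events. Since the regret is always at most $\omega sT$, their failures contribute $O(1)$ in total. Since $\Delta\ge0$, we may bound each stage as if it ran to completion.

### A.2 Auxiliary Results

**Lemma 1.** *The screening has regret $\tilde O(\sqrt{sNT})$, and w.h.p. the following hold.*

*(a) $H\subseteq S^*$, and a super arm $S$ that omits at most $d$ arms of $H$ has $\Delta(S)\le\omega d+8\omega^2k\rho$.*

*(b) If $\rho>8\omega\rho_0$, then $S^*\subseteq H\cup J$, and $\rho/(8\omega)\le\beta_j\le8\omega\rho$ for all $j\in J$.*

*Proof.* The screening lasts $\tilde O(N/(s\rho_0))$ rounds, which gives its regret. By Bernstein's inequality, w.h.p.

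$$\tilde\beta_j/2\le\max\{\beta_j,\rho_0\}\le2\tilde\beta_j\quad\text{for all }j .$$

In particular, $\beta_j\ge\tilde\beta_j/2$ whenever $\tilde\beta_j>2\rho_0$.

An arm of $H$ has $\theta_j>2\omega\rho$. At least $N-s+1$ arms have $\tilde\beta_j\le\rho$, and hence $\theta_j\le2\omega\rho$. Thus $H\subseteq S^*$. Every arm has $\theta_j\le\omega$, and every arm outside $H$ has $\theta_j\le8\omega^2\rho$. This proves (a).

In (b), all arms of $J$ have $\tilde\beta_j>2\rho_0$, which gives the bounds on $\beta_j$. At least $s$ arms have $\theta_j\ge\rho/2$, whereas arms outside $H\cup J$ have $\theta_j<\rho/2$. ∎

In Lemmas 2–4, we assume the conclusions of Lemma 1(a) and (b).

**Lemma 2.** *W.h.p., the outputs of $\mathrm{Probe}(B,G,q)$ are defined and satisfy*

$$r_i(G)\le\hat r_i\le C\,r_i(G),\qquad 0\le U_{ij}-W_{ij}\le\kappa(q-1)\,r_i(G)/N .$$

*Proof.* While the current span contains a fresh $\mathbf z_t[P]$ with probability below $1/2$, each calibration round raises its dimension with probability above $1/2$. The dimension is at most $s$. By a Chernoff bound, w.h.p. the final span has probability $p\ge1/2$. Condition on such a span.

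For $j\in G$, the sum $Z_j$ of $\mathbf z_t[j]$ over clean rounds is a sum of $n$ independent variables in $[0,1]$. Each has mean $p\beta_j$, because $j\notin P$. Thus w.h.p. $cn\rho\le Z_j\le Cn\rho$ for all $j\in G$. The first claim follows from $\hat r_i=\sum_{j\in G}W_{ij}Z_j/\min_{j\in G}Z_j$.

Nonnegativity gives $U_{ij}\ge W_{ij}$. For the upper bound, consider the round of a sweep in which $j$ is played, and let $I=\sum_{l\in G\setminus\{j\}}W_{il}\mathbf z_t[l]$. Two arms share a bucket with probability at most $(q-1)/(N-1)$, so

$$\mathbb EI\le16\omega\rho(q-1)\,r_i(G)/N .$$

Consider the three events that the round is clean, that $\mathbf z_t[j]\ge\beta_j/2$, and that $I\le2\mathbb EI$. They are independent, since they involve disjoint sets of arms. Their probabilities are at least $1/2$, $\beta_j/2$ and $1/2$. Hence w.h.p. all three occur in one of the $n$ sweeps, and then

$$U_{ij}-W_{ij}\le4\,\mathbb EI/\beta_j\le\kappa(q-1)\,r_i(G)/N.\qquad∎$$

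**Lemma 3.** *W.h.p., the outputs of $\mathrm{Sketch}(V,\lambda)$ satisfy $0\le W_{ij}-\hat W_{ij}\le\min\{W_{ij},\lambda\}$, and its regret is*

$$\tilde O\Big(sN+\gamma\frac{N^2}{h}+\gamma\min\Big\{N^2,\ \frac1\lambda\sum_{i\in V}r_i\Big\}\Big).$$

*Proof.* By Lemma 2 and the choice of $q_i$, we have $0\le U_{ij}-W_{ij}\le\lambda$. This gives the first claim.

There are $O(L)$ passes. Fix one and let $Q=\sum_iN/q_i$, where $q_i=h$ in a first pass. In a second pass, maximality of $q_i$ implies $2q_i>h$ or $2\kappa q_i\hat r_i>\lambda N$. Also $q_i\ge1$. In either pass,

$$Q\le C\Big(\frac{N^2}{h}+\min\Big\{N^2,\ \frac1\lambda\sum_{i\in V}r_i\Big\}\Big). \tag{7}$$

There is at most one incomplete batch for each value of $q$. Hence there are $\tilde O(N/h)$ batches, and $\sum_{\rm batches}N/q\le Q/h+2N$.

By Lemma 1(a), a round costs $O(d+k\rho)$. Both modes satisfy $d\le2h$ and $k\le3h$. All calibrations together therefore cost $\tilde O((N/h)\cdot s\cdot h)=\tilde O(sN)$.

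The sweeps of a batch take at most $2nN/q$ rounds. The term $k\rho$ thus contributes

$$O\big(k\rho n\,(Q/h+2N)\big)=\tilde O(Q+sN).$$

The term $d$ vanishes in the quiet mode. In the loud mode, it contributes at most

$$Cn\sum_{\rm batches}\frac Nq\,(|B|+q)=\tilde O\Big(\frac{Q+N^2/h}{\rho}\Big).$$

Substituting (7) completes the proof. ∎

**Lemma 4.** *W.h.p., $|\hat w_j-w_j|\le CL^2\sqrt\tau$ for all $j\in J$. The expected regret of computing these estimates is*

$$\tilde O\big(sN+\gamma N^2/h+\gamma\min\{N^2,N/\tau\}\big).$$

*Proof.* W.h.p. there are $O(L)$ levels. Each arm belongs to $V_\ell$ independently with probability $2^{-\ell}$, so $\mathbb E\sum_{i\in V_\ell}2^\ell r_i\le\omega N$. Lemma 3 and Jensen's inequality give the regret bound.

Fix $j$, and let $e_i^\ell=W_{ij}-\hat W_{ij}^\ell$. For $i\in V_\ell$, let $\epsilon_i^\ell=1$ if $i\in V_{\ell+1}$ and $\epsilon_i^\ell=-1$ otherwise. Since $e_i^{-1}=W_{ij}$, rearranging (5) gives

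$$\hat w_j-w_j=\sum_{\ell\ge0}\ \sum_{i\in V_\ell\setminus\{j\}}\epsilon_i^\ell\,2^\ell e_i^\ell . \tag{8}$$

By Lemma 3, $0\le2^\ell e_i^\ell\le a_i^\ell$, where $a_i^\ell=\min\{2^\ell W_{ij},\tau\}$. The sum $\sum_{i\in V_\ell}a_i^\ell$ has independent terms in $[0,1]$ and mean at most $\omega$. It is therefore at most $CL$ w.h.p., and then

$$\sum_{i\in V_\ell\setminus\{j\}}(2^\ell e_i^\ell)^2\le CL\tau .$$

Given everything up to the end of the sketch at level $\ell$, the $\epsilon_i^\ell$ are independent fair signs. By Hoeffding's inequality, each inner sum in (8) is w.h.p. at most $CL\sqrt\tau$ in absolute value. Summing over the levels proves the claim, and clipping does not increase the error. ∎

We also use the following known bound.

**Lemma 5** ([Kveton et al., 2015], gap-free bound). *With at most $N$ arms, rewards in $[0,1]$ and super arms of size at most $k$, the regret of CombUCB1 over $T$ rounds is at most $47\sqrt{kNT\ln T}+(\pi^2/3+1)kN$.*

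### A.3 Proof

The bound $\omega sT$ holds for every policy. It remains to prove the bound $\tilde O(X)$ for $T\ge N$. If $k\rho T\le8\omega X$, it follows from Lemma 1(a).

Otherwise $\rho>8\omega X/(sT)\ge8\omega\rho_0$, so Lemma 1(b) applies. By Lemma 4, replacing $w_j$ by $\hat w_j$ changes the value of any $k$-subset of $J$ by $\tilde O(k\rho\sqrt\tau)$. Lemmas 1, 4 and 5 then give

$$\mathcal R_T=\tilde O\Big(sN+\sqrt{sNT}+\gamma\frac{N^2}h+\min_{\tau\in[0,1]}F(\tau)\Big).$$

We show that the last two terms are $O(X)$. Put $\Lambda=(Ns^2T^2)^{1/3}$, so that $X\ge\min\{\Lambda,N^2\}$.

*Quiet mode.* Here $\gamma N^2/h\le3N^2/k\le3X$. Moreover, $F(0)=N^2$ and $F\big((N/(sT))^{2/3}\big)\le2\Lambda$.

*Loud mode.* Here $1/\rho\le kT/X$, and either $k=1$ or $k<N^2/X$. Thus

$$\gamma\frac{N^2}{h}\le\frac{3N^2kT}{sX}\le3X .$$

The last step uses $X^2\ge N^2T/s$ if $k=1$, and $X^3\ge N^4T/s$ if $k<N^2/X$.

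Next, $k\rho^2T\ge X^2/(sT)\ge N$. Hence $\tau_1=(N/(k\rho^2T))^{2/3}$ lies in $[0,1]$, and

$$F(\tau_1)\le2(Nk^2\rho T^2)^{1/3}\le2\Lambda .$$

This suffices if $X\ge\Lambda$. Otherwise $X\ge N^2$, which forces $k=1$. Since $F(0)=N^2/\rho$, we get

$$\min F\le F(\tau_1)^{3/4}F(0)^{1/4}\le2\Big(N\rho T^2\cdot\frac{N^2}\rho\Big)^{1/4}=2N^{3/4}\sqrt T\le2X .$$

The last step holds because $N^{3/4}\sqrt T$ is the geometric mean of $\sqrt{sNT}$ and $N\sqrt{T/s}$. ∎

## B Proof of Theorem 2

### B.1 Notations

Let $M=\lfloor N/3\rfloor$, so that $M\ge33s$. Fix disjoint sets of $M$ *sources* and $M$ *sinks*. All edges will lead from sources to sinks. Arms whose rewards are not specified have $\mathbf b_t[i]=0$.

For a parameter $k\in[s]$, let $v$ be a random set that contains each source independently with probability $p=k/(4M)$. We write $v_j$ for the indicator of $j\in v$. Given $v$, we draw a random environment. With small probability it may fail to be an instance, so we extend policies arbitrarily to all real-valued feedback.

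For a horizon $T'\le T$, the *history* $\mathcal H$ consists of the policy's random seed and its observations before round $T'$. Its law given $v$ is $\mathbb P_v$. A *cost* is a fixed function $\chi(S)\ge0$ with $\chi(\emptyset)=0$.

### B.2 Auxiliary Results

**Lemma 6.** *Let $g>0$ and $Q\in(0,\infty]$. Under any of the three kinds of feedback, suppose the following.*

*(i) With probability at least $0.995$, the environment is an instance in which every super arm satisfies*

$$\Delta(S)\ge\chi(S)\quad\text{and}\quad\Delta(S)\ge g\big(\min\{k,|v|\}-|S\cap v|-k/16\big).$$

*(ii) For every $v$ and every policy whose total cost never exceeds $Q$,*

$$\sum_{j\notin v}\mathrm{TV}(\mathbb P_v,\mathbb P_{v\cup\{j\}})\le M/10,$$

*where $j$ ranges over sources.*

*Then the minimax regret is at least $\min\{gkT'/16,\ Q/200\}$.*

*Proof.* Take any policy. Its *truncation* follows it until the next action would raise the total cost above $Q$, and plays $\emptyset$ from then on. If the two differ within $T'$ rounds with probability at least $0.01$, then (i) gives an average regret of at least $0.005\,Q$ on instances.

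Suppose they differ with smaller probability, and let $S_t$ be the truncation's action at a time $t\le T'$. The set $v\setminus\{j\}$ is independent of $v_j$. Hence (ii) gives

$$\mathbb E|S_t\cap v|\le\frac p{1-p}\,\mathbb E\sum_{j\notin v}\Big(\mathbb P_v(j\in S_t)+\mathrm{TV}(\mathbb P_v,\mathbb P_{v\cup\{j\}})\Big)\le\frac{p\,(s+M/10)}{1-p}\le\frac k{16}.$$

For integers $x\ge0$, we have $\min\{k,x\}\ge x-x(x-1)/(2k)$. Therefore $\mathbb E\min\{k,|v|\}\ge7k/32$.

The bracket in (i), evaluated at $S_t$, thus has mean at least $3k/32$, and it never exceeds $k$. Discard the event that (i) fails or the two policies differ, which has probability at most $0.015$. The remaining average regret per round is at least $gk(3/32-0.015)\ge gk/16$. ∎

By the Pinsker and Cauchy–Schwarz inequalities, the sum in (ii) is at most $0.08M$ whenever

$$\sum_{j\notin v}\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v\cup\{j\}})\le M/100 . \tag{9}$$

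An exact reading could carry unlimited information. The next lemma limits it through a small, fixed perturbation of the edge weights.

**Lemma 7.** *Let all sources have reward $1$. Let the vector of edge weights into sink $i$ be $\boldsymbol\xi_i+\eta\mathbf 1+\sigma\boldsymbol\varepsilon_i$, where the $\boldsymbol\varepsilon_i$ are independent standard Gaussian vectors, drawn once and independently of $\boldsymbol\xi$. Given the past, each reading of sink $i$ is either determined or equivalent to observing*

$$\langle\mathbf u,\boldsymbol\xi_i\rangle+\sigma\Gamma .$$

*Here $\mathbf u$ is a unit vector determined by the past, and $\Gamma$ is standard normal and independent of the past and of $\boldsymbol\xi$.*

*Proof.* The reading is the inner product of the weight vector with the indicator of the selected sources. Project that indicator onto the orthogonal complement of the indicators used in earlier readings of $i$. If the projection is zero, the reading is determined. Otherwise, normalize it to obtain $\mathbf u$. Given $\boldsymbol\xi$ and the past, the component of $\boldsymbol\varepsilon_i$ in this complement is still standard Gaussian, by induction over the readings. Take $\Gamma=\langle\mathbf u,\boldsymbol\varepsilon_i\rangle$. ∎

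When applying Lemma 7, we set $\sigma=\eta/\sqrt{C\ln N}$. With probability at least $0.999$, every entry of every $\eta\mathbf 1+\sigma\boldsymbol\varepsilon_i$ then lies in $[0,2\eta]$.

### B.3 Proof

It suffices to prove $\mathcal R_T^{\rm loc}\ge c\min\{sT,Y\}/\ln^2N$ for each term $Y$ of (3).

**Step 1: many arms feed one node.** This step holds under global feedback. Give incoming edges to a single sink, as in Lemma 7, with $\boldsymbol\xi[j]=v_j/2$ and $\eta=0.01$. With probability at least $0.999$, every source satisfies $0\le\theta_j-1-v_j/2\le0.02$. Then (i) holds with $k=s$, $g=1/2$ and $\chi=0$.

Only this sink is informative. By the chain rule, a reading in direction $\mathbf u$ adds $\mathbb E_v\mathbf u[j]^2/(8\sigma^2)$ to the $j$-th divergence in (9). Since $\mathbf u$ is a unit vector, the sum in (9) is at most $(T'-1)/(8\sigma^2)$. Taking $T'=\min\{T,\lceil2\sigma^2M/25\rceil\}$ and $Q=\infty$ gives

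$$\mathcal R_T^{\rm glob}\ge c\min\{sT,\ sN/\ln N\}. \tag{10}$$

**Step 2: unknown means.** With $\mathbf A=0$, the problem is an ordinary semi-bandit. Lattimore et al. [2018, Theorem 2] show that choosing $s$ of $su$ Bernoulli arms has minimax regret at least $s\sqrt{uT}/(16\sqrt2)$, for integers $u\ge8$ and $T\ge\max\{s,u\}$. With $u=\lfloor N/s\rfloor$, we obtain $\mathcal R_T^{\rm glob}\ge c\sqrt{sNT}$ for $T\ge sN$. For smaller $T$, this term is below $sN$ and is covered by (10).

**Step 3: rare rewards and hidden edges.** Fix $k\in[s]$ and $0<\rho\le1/4$. Give the sources Bernoulli$(\rho)$ rewards, and give reward $1$ to $s-k$ arms that are neither sources nor sinks. Each source $j$ draws an independent uniform sink $\phi(j)$. It has an edge of weight $v_j$ to $\phi(j)$.

Suppose $S$ contains $a$ sources and $a'$ sinks, and let $d=(a+a'-k)^+$. Then $S$ contains at most $s-k-d$ of the arms with reward $1$, and $a\le k+d$. Since $\mu(S^*)=s-k+\rho k+\rho\min\{k,|v|\}$,

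$$\Delta(S)\ge(1-\rho)d+\rho\big(\min\{k,|v|\}-|S\cap v|\big).$$

Also $|S\cap v|\le\min\{k,|v|\}+d$. Hence (i) holds with $g=\rho$ and $\chi(S)=d/2$.

Couple the runs under $v$ and $v\cup\{j\}$. They agree until $j$ yields a reward in a round in which both $j$ and $\phi(j)$ are selected. Under $v$, the run is independent of $\phi(j)$. The sum in (ii) is therefore at most $(\rho/M)\,\mathbb E_v\sum_ta_ta_t'$. Since

$$aa'\le\binom{k+d}2\le\binom k2+ds,$$

that sum is at most $(\rho/M)\big(T'\binom k2+2sQ\big)$. Thus (ii) holds with

$$Q=\frac{M^2}{40\rho s},\qquad T'=\min\Big\{T,\Big\lfloor\frac{M^2}{10\rho k(k-1)}\Big\rfloor\Big\},$$

where $T'=T$ if $k=1$. Lemma 6 gives

$$\mathcal R_T^{\rm loc}\ge c\min\Big\{k\rho T,\ \frac{N^2}{k-1},\ \frac{N^2}{\rho s}\Big\}.$$

We choose the parameters according to the horizon.

| Horizon | $k$ | $\rho$ | Lower bound |
|---|---|---|---|
| $T\le N^2/s^2$ | $s$ | $1/4$ | $c\,sT$ |
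| $N^2/s^2\le T\le sN^2$ | $\lfloor(sN^2/T)^{1/3}\rfloor$ | $k/(4s)$ | $c\,(N^4T/s)^{1/3}$ |
| $T\ge sN^2$ | $1$ | $N/(4\sqrt{sT})$ | $c\,N\sqrt{T/s}$ |

The third term of (3) exceeds the fourth exactly when $T>sN^2$, so both terms are covered.

**Step 4: thinly spread influence.** Let $m=\min\{(sT/N)^{2/3},M/4\}$, so that the last term of (3) is of order $Nm$. Let $C_1$ be a large absolute constant. If $m<C_1^2\ln N$, then (10) suffices. Otherwise, put

$$\alpha=m/M\le1/4,\qquad\delta=C_1\sqrt{\ln N/m}\le1 .$$

Given $v$, draw independent $\zeta_{ij}\sim\text{Bernoulli}(\alpha(1+\delta v_j))$ for all sinks $i$ and sources $j$. Use the weights of Lemma 7 with $\boldsymbol\xi_i[j]=\zeta_{ij}/(4m)$ and $\eta=N^{-2}$. By a Chernoff bound, with probability at least $0.995$ the weights are nonnegative and every source satisfies

$$\Big|\theta_j-\frac54-\frac{\delta v_j}4\Big|\le\frac\delta{128}.$$

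Then (i) holds with $k=s$, $g=\delta/4$, and $\chi(S)$ equal to the number of sinks in $S$.

Fix $v$ and a policy that reads sinks at most $Q$ times. In Lemma 7, $|\langle\mathbf u,\boldsymbol\xi_i\rangle|\le\sqrt M$. The chain rule and the capacity of the Gaussian channel give, under $\mathbb P_v$,

$$I(\zeta;\mathcal H)\le\frac Q2\ln\Big(1+\frac M{\sigma^2}\Big)\le CQ\ln N. \tag{11}$$

The likelihood of $\mathcal H$ given $\zeta$ does not depend on $v$. It is a product over the readings, and each factor involves only one row of $\zeta$. Hence the rows remain independent given $\mathcal H$.

For $j\notin v$, define

$$\hat\alpha_{ij}=\mathbb E_v[\zeta_{ij}\mid\mathcal H],\qquad x_{ij}=\delta\,\frac{\hat\alpha_{ij}-\alpha}{1-\alpha}.$$

By the conditional independence of the rows,

$$\frac{d\mathbb P_{v\cup\{j\}}}{d\mathbb P_v}=\mathbb E_v\Big[\prod_i\Big(1+\delta\,\frac{\zeta_{ij}-\alpha}{1-\alpha}\Big)\,\Big|\,\mathcal H\Big]=\prod_i(1+x_{ij}).$$

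We have $\mathbb E_vx_{ij}=0$ and $x_{ij}\ge-1/3$, and $-\ln(1+x)\le-x+x^2$ on this range. Together with Pinsker's inequality, this yields

$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v\cup\{j\}})\le2\delta^2\sum_i\mathbb E_v(\hat\alpha_{ij}-\alpha)^2\le\delta^2\sum_iI(\zeta_{ij};\mathcal H).$$

The entries of $\zeta$ are independent given $v$, so $\sum_{i,j}I(\zeta_{ij};\mathcal H)\le I(\zeta;\mathcal H)$. By (11), the sum in (9) is at most $CQ\ln^2N/m$. Thus (9) holds with $Q=cNm/\ln^2N$ and $T'=T$. Since $sT/\sqrt m\ge Nm$, Lemma 6 gives

$$\mathcal R_T^{\rm loc}\ge c\min\Big\{\frac{sT}{\sqrt m},\ \frac{Nm}{\ln^2N}\Big\}=\frac{c\,Nm}{\ln^2N}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Global Feedback

The lower bound is given by Steps 1 and 2 of Appendix B.3.

For the upper bound, assume $T\ge N$ and run the screening. If $\rho\le8\omega\rho_0$, play $H$ thereafter. By Lemma 1(a), this costs $O(s\rho_0T)=O(\sqrt{sNT})$.

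Otherwise, calibrate with $P=H$, and then play $H\cup\{j\}$ for $\lceil CL/\rho\rceil$ rounds for each $j\in J$. As in Lemma 2, w.h.p. one of these rounds is clean and has $\mathbf z_t[j]>0$. Its payoff reveals $w_j$ exactly. There are $\tilde O(N/\rho)$ rounds in total, each of regret $O(k\rho)$, so they cost $\tilde O(sN)$. Finish with step 5 of Algorithm 1, using the exact influences, and apply Lemma 5. ∎

### C.2 Output-Only Feedback

**Upper bound.** We may assume $s^2T\ge N^3$, since otherwise the claimed rate is $sT$. Let $n=\lceil(s^2T)^{2/3}/N\rceil\ge N$. First play each arm alone $\lceil n/N\rceil$ times. Since $W_{jj}=1$, this estimates every $\beta_j$ to within $\tilde O(\sqrt{N/n})$ w.h.p.

For each digit set $D$, cut $D$ and its complement into $O(N/s)$ blocks of size at most $\lfloor s/2\rfloor$. For each block $B\subseteq D$ and each block $G$ of the complement, play $n$ pairs of rounds. In every round, select $B$ and a fresh uniformly random subset of $G$.

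For $i\ne j$, let $n_{ij}\ge1$ be the number of digit sets that contain $i$ but not $j$. Fix $j\in G$ and put $Y_t=\sum_{i\in B}\mathbf y_t[i]/n_{ij}$. For a pair of rounds $t,t'$, independence gives

$$\mathbb E\big[2(\mathbf x_t[j]-\mathbf x_{t'}[j])(Y_t-Y_{t'})\big]=\beta_j\sum_{i\in B}\frac{W_{ij}}{n_{ij}}.$$

The variable $Y_t$ is a combination of at most $s$ independent inputs in $[0,1]$, with coefficients in $[0,\omega]$. The statistic in brackets is bounded in absolute value by $2|Y_t-Y_{t'}|$, so its sub-Gaussian norm is $O(\sqrt s)$.

Average this statistic over the $n$ pairs, and sum over the $\tilde O(N/s)$ choices of $(D,B)$ with $j\notin D$. The sum has mean $\beta_j(w_j-1)$, and its error is $\tilde O(\sqrt{N/n})$ w.h.p. Adding the estimate of $\beta_j$ gives an estimate of $\theta_j$ with the same accuracy.

The exploration takes $\tilde O(nN^2/s^2)$ rounds. Committing to the $s$ largest estimates gives total regret

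$$\tilde O\big(nN^2/s+sT\sqrt{N/n}\big)=\tilde O(Ns^{1/3}T^{2/3}).$$

**Lower bound.** We apply Lemma 6 with $k=s$, $T'=T$ and $g=\min\{1,N/(s^2T)^{1/3}\}$. Each source $j$ has reward $1$ and an edge of weight $gv_j/M$ to every sink. Each sink has $\mathcal N(1/4,\sigma^2)$ rewards clipped to $[0,1/2]$, where $\sigma=c/\sqrt L$. Then (i) holds with $\chi(S)$ equal to half the number of sinks in $S$.

For small $c$, removing the clipping changes each $\mathbb P_v$ by at most $0.01$ in total variation. Without clipping, adding $j$ to $v$ shifts the mean of a sink's reading by $g/M$ if $j$ is selected, and has no effect otherwise. There are at most $2Q$ readings, each with at most $s$ selected sources. The sum in (9) is therefore at most $Qsg^2/(\sigma^2M^2)$.

Take $Q=\sigma^2M^3/(100sg^2)$. The sum in (ii) is then at most $0.08M+0.02M$, and Lemma 6 yields

$$\mathcal R_T^{\rm out}\ge c\min\Big\{gsT,\ \frac{N^3}{Lsg^2}\Big\}\ge\frac cL\min\{sT,\ Ns^{1/3}T^{2/3}\}.\qquad∎$$
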